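\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\ipar}{\begin{list}{}{}\item[]}
\newcommand{\rapi}{\end{list}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\sl Proof.} }
\newcommand{\fp}{\hfill$\Box$\par\medskip}

\begin{document}

\title{\bf The Worst Case of Turner's Algorithm for \\
Maximum Priority Matchings in Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Turner's algorithm computes a maximum priority matching in a bipartite graph
by running Dinic's algorithm twice for each priority class. Its published
time bound is $O(kmn^{1/2})$, for $n$ vertices, $m$ edges and at most $k$
classes. We show that for $2\le k\le n$, the worst-case number of blocking
flow phases is
$$\Theta\left(\min\{n,\,(kn\log k)^{1/2}\}\right),$$
so the factor $k$ in the time bound can be replaced by $(k\log k)^{1/2}$.
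In the graphs that attain this bound, the input order determines the initial
matching, and every later augmenting path is forced. The improved time bound
is tight for $2n\log n\le m\le n^2/20$, provided that each phase begins with
the usual breadth-first search from the source.
\end{abstract}

\newpage
\pagestyle{plain}

Maximum priority matchings were studied by Turner in~\cite{turner-a,turner-b}.
The vertices of a graph are divided into {\sl priority classes} $1,\ldots,k$,
and we seek a matching that covers as many vertices of class 1 as possible,
then as many of class 2 as possible, and so on. The first paper solves the
problem in $O(mn)$ time. The second gives an algorithm for bipartite graphs
that solves two unit flow problems per class. Allowing $O(n^{1/2})$ phases
of Dinic's algorithm for each flow problem leads to a bound of $O(kmn^{1/2})$,
which improves on $O(mn)$ when $k=o(n^{1/2})$.

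A single unit flow problem can require $\Omega(n^{1/2})$ phases~\cite{et75},
but the $2k$ problems all come from one graph, and it is not clear that they
can all be hard. Giving each class its own $n/k$ vertices forces only
$\Omega((kn)^{1/2})$ phases. The closest earlier work concerns online
matching. Bernstein, Holm and Rotenberg~\cite[Lemma 6]{bhr} showed that when
$n$ vertices arrive one at a time, and each is matched by a shortest
augmenting path, at most $(4n\ln n)/h$ of the paths are longer than $h$.
Carried over to Turner's algorithm, this would give $O((kn\log n)^{1/2})$
phases. Balig\'acs et al.~\cite{baligacs} used graphs of large girth to show
that the analysis in~\cite{bhr} is tight if an adversary may replace the
matching after every arrival. Turner's algorithm keeps its own matching, so
those examples do not apply to it.

This paper determines the worst case, to within a constant factor, for all
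$2\le k\le n$. With logarithms taken to base 2, let
$$P=\min\{n,\,(kn\log k)^{1/2}\}.$$
We show that the algorithm performs $O(P)$ phases on every graph with at most
$k$ classes, and we construct inputs on which it performs $\Omega(P)$.
Thus, the worst-case number of phases is $o(n)$ exactly when $k=o(n/\log n)$.
We also give lower bounds for two natural variations of the algorithm.
These bounds concern the algorithm and not the problem, which can be treated
as a vertex-weighted matching problem and solved in $O(mn^{1/2}\log n)$
time~\cite{sm84}, or in almost-linear time using minimum cost
flows~\cite{chen}.

We begin by recalling the algorithm of~\cite{turner-b}. Let $V_1$ and $V_2$
be the two sides of the graph. The algorithm computes a maximum size matching
by the method of Hopcroft and Karp~\cite{hk73}, then performs the following
step for each non-empty class $i$, in increasing order.
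\ipar
Direct the non-matching edges from $V_1$ to $V_2$ and the matching edges from
$V_2$ to $V_1$. Add an edge from a source $s$ to every unmatched vertex of
$V_1$ with priority $i$, and an edge to a sink $t$ from every matched vertex
of $V_1$ with priority $>i$. Give all edges capacity 1 and call the result
$X_1$. Find a maximum flow in $X_1$ by Dinic's algorithm and update the
matching accordingly. Then do the same for the network $X_2$, in which $V_1$
and $V_2$ exchange roles and the direction of flow is reversed.
\rapi
We regard the matching as changing with each augmenting path. So at any
moment, the augmenting paths of $X_1$ correspond to the alternating paths from
an unmatched vertex of $V_1$ with priority $i$ to a matched vertex of $V_1$
with priority $>i$. The {\sl length} of such an alternating path is its number
of matching edges. A {\sl phase} of Dinic's algorithm performs a
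breadth-first search and then adds a non-zero blocking flow, in $O(m+n)$ time.
Every path it uses is a shortest augmenting path, all paths in one phase have
the same length, and this length increases from one phase of a flow problem
to the next~\cite{tarjan-1983}. Note that the matching always has maximum
size, and that a vertex with priority $\le i$ that is matched at some moment
of step $i$ remains matched from then on.

The upper bound rests on a count of the long paths. As in~\cite{bhr}, we
compare the growth of a breadth-first search with a quantity that can only
increase. By handling a whole class at once, we replace $\ln n$ with
$\ln(k+1)$.

\begin{lemma}\label{long}
For every integer $h\ge1$, the flow problems $X_1$ together use at most
$(n/h)\ln(k+1)$ paths of length greater than $h$. The same holds for the
problems $X_2$.
\end{lemma}

\pf
By symmetry, it suffices to consider $X_1$. Let $\theta=(k+1)^{-1/h}$, let
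$N(Y)$ denote the set of neighbors of $Y$, and for $C\subseteq V_1$ define
$$\Phi(C)=\max_{Y\subseteq C}\;\left(|Y|-\theta\,|N(Y)|\right).$$
Observe that $\Phi$ is non-negative and does not decrease as $C$ grows.
If some matching covers $C$, then $|N(Y)|\ge|Y|$ for all $Y\subseteq C$, and
so $\Phi(C)\le(1-\theta)n/2$.

Suppose that step $i$ uses a path longer than $h$ in $X_1$, and consider the
moment just before the first one. Let $C$ be the set of matched vertices of
$V_1$ with priority $\le i$, and let $U$ be the set of first vertices of the
long paths used in this flow problem. Let $B_j$ be the set of vertices of
$V_2$ that can be reached from $U$ by an alternating path containing at most
$j$ vertices of $V_2$. All of these are matched, since the matching has
maximum size. For $j\le h$ their mates belong to $C$, since no augmenting path
of length at most $h$ remains.

Let $Y$ attain the maximum in $\Phi(C)$ and let $b_j=|B_j\setminus N(Y)|$, so
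$b_0=0$ and $b_h\le n/2$. For $0\le j<h$, enlarge $Y$ by adding $U$ and the
mates of the vertices in $B_j\setminus N(Y)$. This adds $|U|+b_j$ new
vertices, all of whose neighbors are in $B_{j+1}$. Hence,
$$\Phi(C\cup U)\;\ge\;\Phi(C)+|U|+b_j-\theta b_{j+1}.$$
Put $\delta=|U|-\Phi(C\cup U)+\Phi(C)$, so that $\delta\le\theta b_{j+1}-b_j$.
Multiplying by $\theta^j$ and summing over $0\le j<h$ gives
$$\delta\,\frac{1-\theta^h}{1-\theta}\;\le\;\theta^hb_h\;\le\;\theta^hn/2.$$
Since $\theta^h/(1-\theta^h)=1/k$, it follows that
$$|U|\;\le\;\Phi(C\cup U)-\Phi(C)+(1-\theta)\frac{n}{2k}.$$
The set $C\cup U$ is contained in the set $C$ of every later step, and it is
covered by the final matching. Summing over the steps, the number of long
paths is at most $(1-\theta)n\le(n/h)\ln(k+1)$.
\fp

We now count short and long paths separately, as in~\cite{hk73}. Each flow
problem has at most $h$ phases with paths of length at most $h$, and each of
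its other phases uses a long path. With
$h=\lceil((n/k)\ln(k+1))^{1/2}\rceil$, the number of phases is at most
$$2kh+2(n/h)\ln(k+1)\;\le\;4\,(kn\ln(k+1))^{1/2}+2k.$$
It is also at most $n$, since every phase matches a new vertex permanently.
Finding the initial matching, building the networks and making the final
unsuccessful search in each take $O((m+n)(n^{1/2}+k))$ time. Since $n^{1/2}$
and $k$ are both at most $P$, we have the following theorem.

\begin{theorem}\label{upper}
On a bipartite graph with at most $k$ priority classes, where $2\le k\le n$,
Turner's algorithm performs $O(P)$ phases and takes $O((m+n)P)$ time.
\end{theorem}

We turn to the lower bound. To force $h$ phases in each of $k$ steps, we need
paths of $h$ different lengths in every step, with total length
$\Omega(kh^2)$. If the paths are disjoint, this limits $kh$ to
$O((kn)^{1/2})$. To reach the bound of Theorem~\ref{upper}, an average vertex
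must lie on $\Omega(\log k)$ of the paths, and the edges provided for one path
must never give another path a shortcut. We construct a {\sl gadget} that does
this for one path per step. It is made from long paths, called {\sl tracks},
that are traversed first in one direction and then in the other.

The gadget has integer parameters $d\ge1$, $a\ge1$ and $r\ge2$. Let $K=2^d$.
A {\sl time} is a binary string of length $d$, other than $1^d$. There is one
track for each binary string of length $d+2$ that does not end in $00$, so
there are $3K$ tracks. We identify tracks with their strings, and we order
both times and tracks lexicographically. For a string $w$, let $z(w)$ be its
number of zeros, and for $0\le j\le z(w)$, let $w[j]$ be its shortest prefix
containing $j$ zeros. For every string $w$ of length less than $d$, define
\begin{eqnarray*}
S(w)&=&\{x \;|\; \hbox{$x$ is a time that begins with $w0$}\}\\
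T(w)&=&\{e \;|\; \hbox{$e$ is a track that begins with $w10^c1$ for some odd $c$}\}.
\end{eqnarray*}
Both sets have $2^i$ members, where $i=d-|w|-1$. To see this for $T(w)$, we
count the strings of length $i+2$ that do not end in $00$ and have an odd
number of leading zeros. For $i=0$, the only one is $01$. For $i>0$, such a
string is a zero followed by a string with an even number of leading zeros,
and by induction there are $3\cdot2^{i-1}-2^{i-1}=2^i$ of these.

Pair $S(w)$ with $T(w)$ in {\sl reverse} order, so that the earliest time gets
the largest track. For a time $x$, let $\ell(x)=\min\{a,z(x)\}$. For
$1\le j\le\ell(x)$, write $x[j]=w0$ and let $e_j(x)$ be the partner of $x$ in
$T(w)$. We say that $x$ {\sl uses} $e_j(x)$ at {\sl level} $j$. Note that
\begin{equation}\label{prefix}
x[j]=w0 \quad\hbox{if and only if}\quad e_j(x)[j]=w10.
\end{equation}
For $d=a=3$, the tracks are used as follows.
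$$\begin{array}{c|ccccccc}
x      & 000   & 001   & 010   & 011   & 100   & 101   & 110\\ \hline
e_3(x) & 00101 &       &       &       &       &       & \\
e_2(x) & 01011 & 01010 & 01101 &       & 10101 &       & \\
e_1(x) & 10111 & 10110 & 10101 & 10001 & 11011 & 11010 & 11101
\end{array}$$

\begin{lemma}\label{uses}
The successive uses of a track have increasing levels, which alternate in
parity.
\end{lemma}

\pf
A track $e$ belongs to $T(w)$ exactly when $|w|<d$, $w1$ is a prefix of $e$,
and the run of zeros following this prefix has odd length. Let $w$ and $w'$ be
consecutive strings with this property, with $w$ the shorter. Then $w'$ begins
with $w1$, so the times in $S(w)$ precede those in $S(w')$. The zeros of $w'$
that are not in $w$ form one odd run and some number of even runs, so
$z(w')-z(w)$ is odd and positive. The corresponding levels are $z(w)+1$ and
$z(w')+1$. The limit $a$ only discards a final portion of this sequence.
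\fp

Next, we define the graph, together with a {\sl planned} sequence of
matchings. Each track is a path with $r$ vertices in $V_1$ and $r-1$ in $V_2$.
Its endpoints, both in $V_1$, are called end 0 and end 1. In every planned
matching, one end of the track, its {\sl entrance}, is matched to a vertex of
$V_2$ outside all the tracks. That vertex is called a {\sl token}, and we say
that the track {\sl holds} it. The other $2r-2$ vertices are matched along the
track, and the other end is called the {\sl exit}. For each time $x$ there are
two more vertices in $V_1$, an {\sl origin} and a {\sl terminal}. We denote
the terminal by $e_0(x)$ and the origin by $e_{\ell(x)+1}(x)$.

Initially, the origins are unmatched, and every track and every terminal holds
a token of its own. The initial entrance of a track is end $j\bmod2$, where
$j$ is the level of its first use (or end 0, if it is never used). The plan
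then applies the following move for each time $x$, in order.
\ipar
Simultaneously for $0\le j\le\ell(x)$, the token held by $e_j(x)$
{\sl passes at level $j$} to $e_{j+1}(x)$. A track receives its new token at
its exit, and its internal matching edges shift by one position, so that its
entrance and exit are exchanged.
\rapi
The edges of the gadget are the edges of the tracks, plus an edge from each
token to every vertex that it is matched to at some point in the plan. The
move at time $x$ reverses an alternating path from the origin of $x$ to its
terminal. We call this the {\sl planned path}; its length is $\ell(x)r+1$.

By Lemma~\ref{uses}, when a track is used at level $j$ its entrance is end
$j\bmod2$. So a token that passes at level $j$ leaves from end $j\bmod 2$ and
arrives at end $j\bmod2$, whenever the holders in question are tracks.
A track that receives it is being used at level $j+1$, so the token's next
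pass, if any, has a level that is at least $j+2$ and has the same parity as
$j$. Thus, all the track ends adjacent to one token have the same number, and
this number is the parity of all its passes. Note also that an origin never
gives up a token and a terminal never receives one.

\begin{lemma}\label{holders}
Suppose that a token passes at level $j$ at time $y$, and that a track $e$
holds it at some point after this pass. Then $e_{j+1}(y)$ is a track,
$e\le e_{j+1}(y)$, and $e[j+1]=e_{j+1}(y)[j+1]$. In particular, $e$ begins
with $y[j]$.
\end{lemma}

\pf
The token goes first to $e_{j+1}(y)$, and from there to $e$ by zero or more
passes between tracks, each at some level $j'\ge j+2$. In such a pass, the
giver begins with $w1$ and the receiver begins with $w0$, for some $w$ with
$z(w)=j'-1\ge j+1$. So the receiver is smaller than the giver, and the two
agree through their first $j+1$ zeros. The last claim follows
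from~(\ref{prefix}).
\fp

To show that there are no shortcuts, fix a time $x$ and consider the planned
matching just before the move at time $x$. We assign a {\sl rank} to each
track $e$. If $x$ begins with $w0$ and $e$ begins with $w1$ for some $w$, let
$\rho(e)=z(w)+1$. Otherwise, let $\rho(e)=\infty$. Terminals have rank 0.
Observe that $\rho(e_j(x))=j$ for $0\le j\le\ell(x)$.

\begin{lemma}\label{jump}
Suppose that end $\pi$ of a track $e$ is adjacent to a token now held by $g$,
where $g$ is a terminal or another track. If $\rho(g)<\rho(e)$, then
$\rho(g)=j$ and $\rho(e)=j+1$ for some $j\equiv\pi\pmod2$. If in addition
$e=e_{j+1}(x)$, then $g=e_j(x)$.
\end{lemma}

\pf
The track $e$ is either a past or a future holder of the token.

Suppose first that $e$ gave it up at time $y<x$ and level $j$, and write
$y[j]=w0$. Then $e$ begins with $w1$. Also, $g$ is a track, and it begins with
$w0$ by Lemma~\ref{holders}. If $x$ begins with $w0$, then
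$\rho(e)=j<\rho(g)$. If not, then since $x>y$, the first $|w|+1$ bits of $x$
form a string larger than $w0$, and $\rho(g)=\infty$. In neither case is
$\rho(g)<\rho(e)$.

So $e$ is a future holder, and $g$ gives up the token at some time $y\ge x$
and some level $j\equiv\pi\pmod 2$. That is, $g=e_j(y)$. We claim that $x$
begins with $y[j]$. This is trivial for $j=0$. For $j\ge1$, write $y[j]=w0$.
Since $x\le y$, the time $x$ does not begin with $w1$. If it does not begin
with $w0$ either, then it differs from $w$ within the first $|w|$ bits. But
$g$ begins with $w$, and so does $e$, by Lemma~\ref{holders}. They would then
have the same rank, contrary to assumption. This proves the claim, and it
follows that $\rho(g)=j$.

By Lemma~\ref{holders} and~(\ref{prefix}), we can write $y[j+1]=v0$ and
$e[j+1]=v10$. Since $x\le y$, the first difference between $x$ and $e$ occurs
within the first $|v|+1$ bits, and $x$ has a zero there. Their longest common
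prefix is thus a prefix of $v$ that includes $y[j]$. It has exactly $j$ zeros,
so $\rho(e)=j+1$.

Finally, suppose that $e=e_{j+1}(x)$. Then $x[j+1]=v0$ by~(\ref{prefix}), so
both $x$ and $y$ belong to $S(v)$. Their partners satisfy
$e_{j+1}(x)\le e_{j+1}(y)$, by Lemma~\ref{holders}. Since the pairing reverses
order, $x\ge y$. Hence $x=y$ and $g=e_j(x)$.
\fp

\begin{lemma}\label{unique}
Just before the move at time $x$, the planned path is the unique shortest
alternating path from the origin of $x$ to a matched terminal.
\end{lemma}

\pf
Let $\ell=\ell(x)$. The only neighbor of the origin is the token held by
$e_\ell(x)$. Other origins have degree one, so they are dead ends. An
alternating path from the origin can enter a track only at its entrance,
through the token it holds. The path then either leaves from the entrance,
or {\sl traverses} the track and leaves from the exit. The visit adds 1 to the
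length in the first case and $r$ in the second. The edge into the terminal
adds 1.

Define the {\sl height} of end $\pi$ of a track $e$ to be the largest integer
that is at most $\rho(e)$ and has the parity of $\pi$, or $\infty$ if
$\rho(e)=\infty$. Terminals have height 0. Moving from an end of $e$ through a
token to its holder $g$ never reduces the height. Indeed, if
$\rho(g)\ge\rho(e)$, then $g$ is a track and the two ends have the same
number, while if $\rho(g)<\rho(e)$, both heights equal the value $j$ of
Lemma~\ref{jump}. A traversal changes a finite height by exactly one, and
leaves an infinite height infinite.

The entrance of $e_\ell(x)$ has height $\ell$. So a path to a terminal makes
at least $\ell$ traversals and has length at least $\ell r+1$. If equality
holds, it visits exactly $\ell$ tracks and traverses them from height $\ell$
to $\ell-1$, from $\ell-1$ to $\ell-2$, and so on. Their ranks are therefore
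$\ell,\ell-1,\ldots,1$. The first is $e_\ell(x)$, and by repeated use of the
last part of Lemma~\ref{jump}, the path continues through
$e_{\ell-1}(x),\ldots,e_1(x)$ to $e_0(x)$.
\fp

We need gadgets with many different path lengths, so we add one more
parameter $q$, with $0\le q<r$. Subdivide the edge at each origin using $2q$
new vertices, initially matched to each other in consecutive pairs. Other
origins remain dead ends, so Lemma~\ref{unique} still holds, and the planned
path now has length $\ell(x)r+q+1$. The tracks and their initial tokens
account for $6Kr$ vertices and $3K(2r-1)$ edges. Each time accounts for $2q+3$
more vertices and at most $2q+a+2$ more edges. So the gadget has at most $9Kr$
vertices and at most $K(8r+a)$ edges.

Now let $n\ge288$ and $2\le k\le n$. Choose the largest $d$ with $2^d\le k$
and $144\cdot2^d\lceil d/2\rceil\le n$, and set
$$K=2^d,\qquad A=\lceil d/2\rceil,\qquad
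r=\left\lfloor\left(\frac{n}{36KA}\right)^{1/2}\right\rfloor\ge2.$$
Let $G$ be the disjoint union of the $Ar$ gadgets with $1\le a\le A$ and
$0\le q<r$, and let $M_0$ be the union of their initial matchings. Since
$(KAn)^{1/2}\le P$ and $A\le\log k$,
\begin{eqnarray*}
|V(G)|&\le&9KAr^2\;\le\;n/4\\
|E(G)|&\le&KAr(8r+A)\;\le\;n/4+(P\log k)/6.
\end{eqnarray*}
Give priority $i$ to the origins of the $i$-th time, for $1\le i<K$. Give
priority $K$ to the terminals and priority 1 to all other vertices.

The matching $M_0$ covers $V_2$, so it has maximum size and the networks $X_2$
never carry flow. The first phase of the Hopcroft-Karp algorithm builds a
maximal matching greedily, in input order. It produces $M_0$ if the input
lists the origins last and puts each edge of $M_0$ first in the adjacency
lists of its endpoints.

Suppose that the algorithm has followed the plan up to step $i<K$, and let $x$
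be the $i$-th time. In $X_1$, the source is joined to the origin of $x$ in
each gadget, and the vertices joined to the sink are the matched terminals.
By Lemma~\ref{unique}, Dinic's algorithm uses exactly one path in each gadget,
the planned one. By induction, it follows the plan throughout. If $z(x)\ge A$,
the paths of this step have the $Ar$ distinct lengths $ar+q+1$, so the step
takes $Ar$ phases. At least $K/2$ times have $z(x)\ge A$, since every string
of length $d$ or its complement does. So the number of phases is at least
$$KAr/2\;\ge\;(KAn)^{1/2}/24.$$
By the choice of $d$, either $K>k/2$ and $KA=\Omega(k\log k)$, or
$KA>n/576$. In both cases, there are $\Omega(P)$ phases.

It remains to make the phases expensive. Let $n+P\log k\le m\le n^2/20$. Add a
component having $\lfloor n/4\rfloor$ vertices of priority 1 on each side,
joined by a perfect matching that we include in $M_0$. Choose a vertex
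$u\in V_1$ in this component and join it to every vertex on the other side.
Attach $K-1$ unmatched vertices, with priorities $1,\ldots,K-1$, to the mate
of $u$, and list them last in the input. The graph now has at most $n$
vertices and at most $m$ edges. Since $\lfloor n/4\rfloor^2\ge m$, we can
bring the totals to exactly $n$ and $m$ by adding isolated vertices of
priority 1 to $V_1$ and edges to the new component. This component has at
least $3m/4$ edges and never contains an augmenting path. In every step $i<K$,
its matched vertices are all within five edges of $s$ in $X_1$, while $t$ is
at least $2(r+1)+2\ge8$ edges from $s$. So each breadth-first search from $s$
examines $\Omega(m)$ edges before reaching $t$. This completes the proof of
the lower bound.

\begin{theorem}\label{lower}
For all $n\ge288$ and $2\le k\le n$, there is a bipartite graph with $n$
vertices and at most $k$ priority classes, and a maximum size matching $M_0$,
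such that Turner's algorithm performs $\Omega(P)$ phases when started from
$M_0$, however its blocking flows are chosen. For a suitable input order,
$M_0$ is the matching found by the Hopcroft-Karp algorithm. If
$n+P\log k\le m\le n^2/20$ and each phase begins with a breadth-first search
from $s$, the graph can be chosen to have $m$ edges and to require
$\Omega(mP)$ time.
\end{theorem}

One might hope to avoid these examples by computing the initial matching in
some other way. For most values of $k$, no method that ignores the priorities
can do so.

\begin{theorem}
Let $n\ge288$ and $3\le k\le n/\log^3n$, and suppose that blocking flows are
found by depth-first search, trying edges in input order. There is a bipartite
graph with at most $n$ vertices, and an input order, such that for every
initial maximum size matching, some assignment of at most $k$ priorities
causes $\Omega(P)$ phases.
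\end{theorem}

\pf
Construct $G$ with $k-1$ in place of $k$, listing the edges of $M_0$ first.
Replace each $u\in V_1$ with $\deg(u)+1$ copies, all having the same adjacency
list as $u$. The result has $|V(G)|+|E(G)|\le n$ vertices, since
$P\log k\le n$. Any maximum size matching covers $V_2$ and leaves at least one
copy of each $u$ unmatched. For every $u$ that is not a terminal, choose an
unmatched copy to {\sl represent} it. Give priority $i+1$ to the
representatives of the origins of the $i$-th time. Give priority 1 to the
other representatives and to $V_2$, and priority $K+1$ to the remaining
vertices.

At the start of step 1, every vertex of $V_2$ has a mate with priority $K+1$.
So the first phase matches each representative with priority 1 to the first
vertex on its list, which is its mate in $M_0$. We now have a copy of $M_0$,
with vertices of priority $K+1$ in place of the terminals. In later steps,
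unmatched vertices other than the current origins cannot be reached from $s$,
and a shortest path ends at the first vertex of priority $K+1$ that it meets.
So the algorithm follows the plan, as before.
\fp

One might also let a phase use paths of different lengths, by running the
breadth-first search to completion. Define an {\sl extended phase} to be one
that augments along a set of vertex-disjoint alternating paths, each of which
is either a shortest route from $s$ to its own last vertex, or a shortest
route from its own first vertex to $t$. Distances are measured at the start of
the phase. Extended phases can handle all the gadgets of $G$ at once, but a
denser graph removes this advantage.

\begin{theorem}
For all $n\ge288$ and $2\le k\le n$, there is a bipartite graph with at most
$n$ vertices and at most $k$ priority classes, and an initial maximum size
matching, for which solving Turner's flow problems by extended phases takes
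$\Omega(P)$ of them.
\end{theorem}

\pf
Start with $G$ and $M_0$, and change the priority of all the old origins and
terminals to 1. For each old origin, add an {\sl inlet} in $V_2$ that is
matched to it, and a new unmatched origin with its former priority. Join every
new origin to all inlets of the same time. For each old terminal, add an
{\sl outlet} in $V_2$ that is matched to a new terminal of priority $K$. Join
every old terminal to every outlet. This adds at most $4KAr\le n/4$ vertices,
and the matching still covers $V_2$.

The unmatched origins of the current step have the same neighbors, so they are
equally far from $t$. The matched new terminals are equally far from $s$,
since their outlets can be entered from the same vertices. Hence, every path
in an extended phase is a shortest path from $s$ to $t$.

Assume that the gadgets have followed the plan so far. A shortest path begins
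with the inlet of a gadget that has not yet moved in this step, since the
other inlets of this time lead back to new origins. It cannot leave that
gadget through an inlet of an earlier time, since the inlets and new origins
of that time are matched to each other and lead nowhere else. Inlets of later
times cannot be reached. By Lemma~\ref{unique}, the path follows the planned
path to an old terminal, and it then goes directly through an outlet to a new
terminal. So the gadgets continue to follow the plan, with all lengths
increased by 2. In a step with $z(x)\ge A$ these lengths are distinct, and
each extended phase uses just one path. The total is again at least $KAr/2$.
\fp

\end{document}
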